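# Learning-Rate Schedules in Associative Memory Learning: Lower Bounds for Muon and Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) study a softmax associative memory with $K$ facts and label noise. With constant learning rates, they obtain excess loss $\tilde O(T^{-2})$ for Muon and $\tilde\Omega(T^{-(1-1/\beta)})$ for gradient descent (GD), where $\beta$ is the exponent of the frequency spectrum. We ask how far schedules can improve these laws. Our lower bounds allow adaptive schedules and assume that each step size carries a small random relative error.

For Muon we find a plateau. With fixed unequal frequencies and noise level at most $1/2$, the excess loss reaches order $(\log K/K)^2$ in $O(\log K)$ steps. No gradual warmup or decay lowers this order for $\Omega(K/\log K)$ steps. Hence the exponent $2$ cannot be improved uniformly in $K$.

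For GD on a large vocabulary, the optimal excess loss is $\exp(-(\pi+o(1))\sqrt{(1-1/\beta)T})$, with matching upper and lower bounds. Linear decay exactly doubles GD's exponent, and cosine decay triples it. Schedules can therefore reverse the ranking of the two optimizers.

## 1 Introduction

Muon (Jordan et al., 2024) replaces a matrix gradient by its polar factor. A leading explanation of its success is that this lets rare facts be learned as quickly as frequent ones. Li et al. (2026) quantify the explanation in an associative memory whose $K$ facts form $M$ frequency groups. Their Theorems 5.7 and 5.8 give the scaling exponents $1-1/\beta$ for GD and $2$ for Muon.

Both exponents come from a constant learning rate. GD's step is capped by stability on the most frequent facts. Muon's loss is set by an oscillation whose amplitude is the step size. One might therefore expect decay to remove Muon's obstacle and leave GD's in place. We prove that the opposite can happen.

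**1. A lower bound for Muon.** Unequal frequencies bias Muon's update away from the minimizer. For fixed frequencies, correcting the bias takes $\Omega(K/\log K)$ steps (Section 5.1). Until then the excess loss is $\Omega((\log K/K)^2)$, and this height is sharp. Taking $K\eqsim T\log T$ gives an $\Omega(T^{-2})$ lower bound.

**2. Sharp scaling laws for GD.** No scalar step-size rule beats $\exp(-(\pi+o(1))\sqrt{(1-1/\beta)T})$, and an explicit decreasing schedule attains this rate. Schedules that vanish to order $q$ have exponent exactly $(q+1)(1-1/\beta)$ (Section 5.2). No stability condition is imposed.

**3. Mechanism.** Muon obeys a one-sided conservation law. A certain linear functional of the weights must decrease to reach the minimizer, but it can only do so slowly (Section 6).

The lower bounds concern the perturbed step sizes of Definition 3.1. The upper bounds hold with or without the perturbation.

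## 2 Related Work

**Associative memory.** Wang et al. (2025) connect Muon to the learning of rare associations. Our model, the scalar reduction for GD and the block symmetry for Muon come from Li et al. (2026). We rederive what we need and do not use their convergence theorems. Later work treats Gaussian embeddings (Kim et al., 2026) and mini-batch noise (Chen et al., 2026). We know of no earlier lower bound over schedules in this model.

**Theoretical analysis of Muon.** Gonon et al. (2026) show that constant steps confine Muon to a grid on an isotropic quadratic, which generically limits it to $T^{-2}$. Decay removes that obstruction, and geometric decay gives linear convergence in matrix factorization (Ma et al., 2026; Rhee et al., 2026). Parshakova et al. (2026) prove nonconvergence on convex Lipschitz functions. Our plateau survives decay and occurs on a smooth loss introduced to explain Muon's advantage.

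**Large steps and schedules.** Large steps accelerate separable and regularized logistic regression (Wu et al., 2024, 2025). Worst-case limits of schedules on smooth convex functions are studied by Ma and Chen (2026) and Ye and Liu (2026). Our GD upper bounds use two known ideas: gradual decay under bounded gradients (Goffin, 1977), and global contraction of a one-dimensional logistic iteration below the stability threshold (Meng et al., 2025).

**Theory of scaling laws.** Kunstner and Bach (2025) derive polynomial laws for quadratic bigram models. Our root-exponential law is closer to rational approximation. The lower bound adapts the logarithmic integral of Newman (1964), and the optimal schedule has the tapered spacing of Trefethen et al. (2021). Altschuler and Parrilo (2024) also apply logarithmic potentials to step sizes.

## 3 Preliminaries

**Notations.** Constants in $\lesssim$, $\eqsim$ and $O(\cdot)$ depend only on $\alpha$ and $\beta$ unless stated otherwise. For a matrix $X$, $X_i$ is its $i$-th column and $\|X\|_*$ its nuclear norm. Matrix inner products are Frobenius. We write $J_n$ for the all-ones matrix and $\Pi=I_M-J_M/M$. The map $\operatorname{msgn}$ replaces each nonzero singular value by one.

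### 3.1 Associative memory learning

There are $K=MC$ facts in $M\ge2$ groups of size $C\ge16$. The groups have masses $p_1\ge\dots\ge p_M>0$ summing to one, and a fact in group $i$ has frequency $p_i/C$. Put

$$D=\operatorname{diag}(p),\qquad \kappa=1/p_M\ge M,\qquad v=\frac1M\sum_i(p_i-1/M)^2 .$$

A *power-law spectrum* has $p_i\propto i^{-\beta}$ with $\beta>1$. We then write $\zeta=1-1/\beta$.

The embeddings are orthonormal and both optimizers are orthogonally equivariant, so we take the embeddings to be the standard basis. Given $W\in\mathbb R^{K\times K}$, the prediction for query $j$ is $\widehat P_j=\operatorname{softmax}(W_j)$. At noise level $\alpha\in(0,1)$, the targets are the columns of $P=(1-\alpha)I_K+\alpha J_K/K$. The excess cross-entropy $\mathcal E(W)$ is the frequency-weighted sum of $\mathrm{KL}(P_j\|\widehat P_j)$.

### 3.2 Training

Following Li et al. (2026), we start from $W_0=0$, use full gradients and omit momentum:

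$$\text{GD: }W_{t+1}=W_t-\eta_t\nabla\mathcal E(W_t),\qquad \text{Muon: }W_{t+1}=W_t-\eta_t\operatorname{msgn}(\nabla\mathcal E(W_t)).$$

**Definition 3.1 (Step-size rules).** Fix a *jitter* $\tau\in[0,1/2]$, and let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-1,1]$. A *rule* chooses a nominal step $\bar\eta_t>0$ as a function of the instance, the horizon and $\xi_0,\dots,\xi_{t-1}$. The step taken is $\eta_t=\bar\eta_t(1+\tau\xi_t)$.

Rules include predetermined schedules, line searches and normalized GD. As in smoothed analysis (Spielman and Teng, 2004), jitter excludes exact numerical coincidences. For example, with $\tau=0$ GD can place one group exactly at its optimum in each step.

### 3.3 Optimal logits and gradient structure

Let $\rho=1-\alpha+\alpha/K$. The optimal gap between the correct logit and a wrong logit is $\Delta=\log(K\rho/\alpha)\eqsim\log K$. We take $K$ large enough that $\Delta\ge1$. Define

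$$\phi(y)=\frac{e^y-1}{1-\rho+\rho e^y},\qquad f(y)=\log(1-\rho+\rho e^y)-\rho y .$$

The next two reductions are proved in Appendix A.1.

**Proposition 3.2 (GD).** Under GD, every query in group $i$ has equal wrong logits and logit gap $\Delta+y_{i,t}$, where

$$y_{i,0}=-\Delta,\qquad y_{i,t+1}=y_{i,t}-h_{i,t}\phi(y_{i,t}),\qquad h_{i,t}=\alpha\rho p_i\eta_t/C .$$

Moreover, $\mathcal E(W_t)=\sum_ip_if(y_{i,t})$.

The linear stability threshold is $h=2$. We write $\bar h_{i,t}$ for the nominal value of $h_{i,t}$, and specify a GD schedule by $H_t=\bar h_{1,t}$.

**Proposition 3.3 (Muon).** Every Muon iterate has the form

$$W=\operatorname{diag}(x)\otimes(I_C-J_C/C)+B\otimes J_C/C,\qquad x\in\mathbb R^M,\quad \Pi B=B.$$

Set $N=B-\Pi\operatorname{diag}(x)$ and $\mu_i=\operatorname{softmax}(N_i/C)$, and let

$$\lambda_i=\frac{C}{C+(e^{x_i}-1)\mu_{ii}},\qquad a_i=\lambda_i-\alpha,\qquad R_i=a_i\Pi_i-\lambda_i(\mu_i-\mathbf 1/M).$$

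One step is $x\leftarrow x+\eta\operatorname{sgn}(a)$ and $B\leftarrow B+\eta\operatorname{msgn}(RD)$.

The minimizer corresponds to $x=\Delta\mathbf 1$ and $N=0$.

## 4 Warmup: What Decay Gives Muon

**Proposition 4.1.** For every $\tau\in[0,1/2]$ and every realization of the jitter, Muon satisfies

$$\mathcal E(W_T)\lesssim(\log K)^2\cdot\begin{cases}T^{-2}+C^{-2},&\bar\eta_t=2\Delta/T,\\ (9/16)^T+C^{-2},&\bar\eta_t=\frac\Delta2(3/4)^t.\end{cases}$$

If all $p_i$ are equal, the term $C^{-2}$ can be dropped.

Appendix B.1 gives the proof. With equal frequencies, decay yields linear convergence even under large jitter. With unequal frequencies, the bound stops improving after $O(\log C)$ steps. We show next that the loss itself stalls.

## 5 Lower Bounds and Scaling Laws

### 5.1 Muon's plateau

Call a rule *regular* if $\bar\eta_t\le\Delta$ and $\bar\eta_{t+1}\le2\bar\eta_t$ for all $t$. The first condition keeps a nominal step within the spectral distance from $W_0$ to the minimizer. The second permits linear warmup and arbitrary decay.

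**Theorem 5.1 (Lower bound for Muon).** Let $\alpha\le1/2$, $v>0$ and $\tau>0$. For every regular rule, with probability at least $1-O\big(\frac{\kappa^4T\log K}{v\tau C}\big)$,

$$\min_{t\le T}\mathcal E(W_t)\gtrsim\frac{v^2}{\kappa}\Big(\frac{\log K}{K}\Big)^2 .$$

The proof occupies Appendices B.2 and B.3. For fixed $p$ and $\tau$, the bound matches Proposition 4.1. Muon's best loss thus has the same order from $T\eqsim\log K$ up to $T\eqsim K/\log K$.

**Corollary 5.2 (Tightness and reversal).** Let $\alpha\le1/2$. Each statement about Muon holds for every regular rule, with probability at least $0.99$, once $T$ or $K$ is large.

**(a)** Fix $M$, a nonuniform $p$ and $\tau>0$, and let constants depend on them. For a suitable $K\eqsim T\log T$, Muon has $\mathcal E(W_T)\gtrsim T^{-2}$.

**(b)** With the same parameters fixed, Muon needs $\Omega(K/\log K)$ steps to reach excess loss $K^{-2}$. GD with a stable constant nominal step needs $O(\log K)$.

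**(c)** Take a power-law spectrum with $M=\lceil T^{1/\beta}\rceil$, $C=T^6$ and a sufficiently small fixed $\tau>0$. Muon has $\mathcal E(W_T)\gtrsim T^{-17}$, while GD with geometric decay has $\mathcal E(W_T)\le e^{-\Omega(T/\log T)}$.

See Appendix C.4. The instances in (c) satisfy the assumptions under which Li et al. compare the two scaling laws.

### 5.2 Scaling laws for GD

Throughout this subsection the spectrum is a power law.

**Theorem 5.3 (Optimal scaling law for GD).**

**(a)** There is a constant $A$ with the following property. Let $T\ge2$ and $\tau\ge e^{-\sqrt T}$, and put

$$\varepsilon_T=(\tau/T)^A\,e^{-\pi\sqrt{\zeta T}} .$$

If $M^{1-\beta}\le\varepsilon_T$, then every rule has $\mathcal E(W_T)\ge\varepsilon_T$ with probability $1-O(T^{-3/2})$.

**(b)** Let $\tau=o(1)$, possibly zero, and let $\log\log K=o(\sqrt T)$. The schedule

$$H_t=\frac1T\exp\Big(\frac\pi{\sqrt\zeta}\big(\sqrt{T+t_0}-\sqrt{t+t_0}\big)\Big),\qquad t_0=\sqrt T,$$

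gives $\mathcal E(W_T)\le e^{-(\pi-o(1))\sqrt{\zeta T}}$ for every $M$ and every realization of the jitter.

Appendices C.1 and C.2 contain the proof. The bounds match whenever $\tau\to0$ and $\log(1/\tau)=o(\sqrt T)$, so the jitter may be smaller than any power of $1/T$. The condition on $M$ says that the spectrum extends far enough to matter at the target accuracy. It plays the role of $T\le M^\beta$ in Li et al.

Because $\phi$ is bounded, a frequent group recovers from huge steps as they shrink. A decreasing schedule can therefore learn the groups in order, from rare to frequent. Its speed is limited by the identity

$$\int_0^2\log\frac1{|1-h|}\,\frac{dh}h=\frac{\pi^2}6+\frac{\pi^2}{12}=\frac{\pi^2}4. \tag{1}$$

This is the total logarithmic contraction that one step supplies across all frequency scales. Reaching loss $e^{-L}$ requires a total of $L^2/(4\zeta)$, which gives $L=\pi\sqrt{\zeta T}$.

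Standard schedules lie between this law and the constant-step law. Say that a nondecreasing $\Psi:(0,1]\to(0,\infty)$ has *order* $q\ge0$ if $\Psi(z)/z^q$ is bounded and nonincreasing. The constant shape has order $0$. Linear decay has order $1$, with or without an initial constant phase. Cosine decay, $\Psi(z)=\sin^2(\pi z/2)$, has order $2$.

**Theorem 5.4 (Standard schedules).** Fix $\Psi$ of order $q$, and let $\bar\eta_t=\bar\eta\,\Psi(1-t/T)$. Suppose $M^\beta\ge T^{q+1}$ and $\log K=T^{o(1)}$. Constants may depend on $\Psi$.

**(a)** Some $\bar\eta$ gives $\mathcal E(W_T)\le T^{-(q+1)\zeta+o(1)}$ for every realization of the jitter.

**(b)** If $\tau\ge T^{-o(1)}$, every $\bar\eta$ gives $\mathcal E(W_T)\gtrsim T^{-(q+1)\zeta}$ with probability $1-o(1)$.

This is proved in Appendix C.3. For $q=0$ it recovers the exponent of Li et al., with jitter in place of their stability assumption. For $\beta>3$, cosine decay already gives GD an exponent above $2$.

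## 6 Explaining the Plateau via a Conservation Law

Muon's first update of $B$ points along $Q=\operatorname{msgn}(\Pi D)$, whereas the minimizer lies along $\Pi$. This discrepancy is part of the $o_K(1)$ error in Proposition 6.1 of Li et al. We measure it, and the later departure from the first direction, by

$$\gamma=\langle D,Q-\Pi\rangle,\qquad V_t=B_t-Q\operatorname{diag}(x_t).$$

Lemma A.4 shows that $\gamma\ge v/2$. Initially $V_0=0$, while at the minimizer $\langle D,V\rangle=-\gamma\Delta$.

**Proposition 6.1 (One-sided conservation).** Under the assumptions of Theorem 5.1, and with the probability stated there, $\langle D,V_t\rangle\ge-\gamma\Delta/2$ for all $t\le T$.

**Proof sketch.** The full argument is in Appendix B.2. Sign updates keep all groups at nearly the same distance from their optima. If their residuals had equal magnitudes, the update of $B$ would be $Q$ times a diagonal sign matrix, and $V$ would not move.

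Two effects perturb this picture. First, a group below its optimum has a larger residual than a group equally far above it. This effect can be large, but convexity of the nuclear norm shows that it only increases $\langle D,V\rangle$. Second, the error $N$ contributes a corrective gradient of order $1/C$. This gradient is masked unless the oscillating gaps land very near their optima, which jitter makes rare.

## 7 Conclusions and Limitations

Schedules affect the two constant-step laws very differently. GD improves to a sharp root-exponential law. Muon reaches a plateau quickly and then stalls because of frequency imbalance. When the plateau is far below the target accuracy, Proposition 4.1 and Theorem 5.3 show that Muon remains the faster method.

**Perturbed step sizes.** We prove no lower bound at $\tau=0$. Exact schedules, including smooth ones, can bring Muon's gaps very near their optima repeatedly, and may escape the plateau sooner.

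**Scope of the Muon bound.** Theorem 5.1 does not cover momentum, abrupt restarts or $\alpha>1/2$. Its dependence on $\kappa$ is not optimized, and Muon's exact exponent under the coupling $T\eqsim M^\beta$ remains open.

**Idealized model.** We retain orthonormal embeddings, zero initialization and full gradients. GD's very large steps may amplify perturbations that break the symmetry among wrong answers. We report no experiments.

## Appendix A: Supporting Propositions

### A.1 The reductions

Column $j$ of $-\nabla\mathcal E$ is $P_j-\widehat P_j$ times the frequency of query $j$. Since $e^\Delta=K\rho/\alpha$ and $K-1=K(1-\rho)/\alpha$,

$$\frac K{e^{\Delta+y}+K-1}-\alpha=-\alpha\rho\,\phi(y). \tag{2}$$

*Proof of Proposition 3.2.* Equal wrong logits receive equal updates. A gap $x$ increases by $\frac{\eta p_i}C\big(\frac K{e^x+K-1}-\alpha\big)$, so (2) gives the recursion. The query's loss is $\log(e^x+K-1)-\rho x$. Subtracting its value at $\Delta$ gives $f(x-\Delta)$. ∎

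*Proof of Proposition 3.3.* Suppose $W$ has the stated form, and consider a query in group $i$. Up to a common shift, a wrong answer in group $l$ has logit $N_{li}/C$, and the correct answer has logit $x_i+N_{ii}/C$. Their probabilities are $\lambda_i\mu_{li}/C$ and $1-\lambda_i+\lambda_i\mu_{ii}/C$. Therefore

$$-C\nabla\mathcal E=(\operatorname{diag}(a)D)\otimes(I_C-J_C/C)+(RD)\otimes J_C/C .$$

The two right factors are complementary orthogonal projections, so $\operatorname{msgn}$ acts on the left factors separately. Since $\Pi R=R$, the property $\Pi B=B$ is preserved. The claim follows by induction. ∎

We record two consequences. As a function of $N_i$, the vector $\mu_i$ is $1/C$-Lipschitz and $\log\mu_{ii}$ is $2/C$-Lipschitz. Also $0<\lambda_i\le2$ and $|\partial\lambda_i/\partial\log\mu_{ii}|=|\lambda_i(1-\lambda_i)|\le2$. Comparing with $N_i=0$ and using (2) gives

$$\|R_i+\alpha\rho\,\phi(x_i-\Delta)\Pi_i\|\le6\|N_i\|/C. \tag{3}$$

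Solving $\lambda_i=\alpha$ for $x_i$ gives

$$\operatorname{sgn}(a_i)=\operatorname{sgn}(\Theta_i(N_i)-x_i),\qquad \Theta_i(N_i)=\log\Big(1+\frac{C(1-\alpha)}{\alpha\mu_{ii}}\Big). \tag{4}$$

The function $\Theta_i$ is $2/C$-Lipschitz, and $\Theta_i(0)=\Delta$.

### A.2 The scalar map

The function $\phi$ is a shifted and rescaled logistic sigmoid with $\phi(0)=0$ and $\phi'(0)=1$. Also $f'=\rho(1-\rho)\phi$. Since $\rho\in[1-\alpha,1-\alpha/2]$, there is a constant $b=b(\alpha)\ge2$ such that

$$0<\phi'\le b,\qquad\Big|\frac{\phi(y)}y-1\Big|\le b|y|,\qquad\frac{\min(|y|,1)}b\le|\phi(y)|\le b. \tag{5}$$

In particular, $f(y)\eqsim\min(y^2,|y|)$. The next lemma is a uniform version of the contraction found by Meng et al. (2025).

**Lemma A.1.** For each $\nu\in(0,1)$ there is $c=c(\alpha,\nu)<1$ such that $|\phi(y-h\phi(y))|\le c|\phi(y)|$ whenever $|y|\le6b$ and $1\le h\le2-\nu$.

*Proof.* The inverse $\psi=\phi^{-1}$ has derivative

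$$\psi'(w)=\frac{1-\rho}{1+(1-\rho)w}+\frac\rho{1-\rho w},$$

which is convex and equals $1$ at zero. Hence $\psi(w)-\psi(-w)\ge2w$ for $w>0$, whenever both terms are defined.

Let $y>0$, $w=\phi(y)$ and $y'=y-hw$. Then $\phi(y')<w$. If $-w$ is in the range of $\phi$, then $y'>y-2w\ge\psi(-w)$, so $\phi(y')>-w$. Otherwise this last inequality is automatic. The case $y<0$ is analogous.

Thus $|\phi(y')/\phi(y)|<1$. This ratio extends continuously to $|1-h|<1$ at $y=0$. Compactness in $(y,h,\rho)$ finishes the proof. ∎

### A.3 The matrix sign

The first lemma is a standard perturbation bound for polar factors.

**Lemma A.2.** Suppose $\Pi X=X$, $\Pi Y=Y$ and $XX^\top\succeq\sigma^2\Pi$ with $\sigma>0$. Let $U=\operatorname{msgn}X$ and $U'=\operatorname{msgn}Y$. Then

$$\langle X-Y,U-U'\rangle\ge\tfrac\sigma2\|U-U'\|_F^2,\qquad\|U-U'\|_F\le\tfrac2\sigma\|X-Y\|_F .$$

*Proof.* Write $X=GU$ with $G=(XX^\top)^{1/2}\succeq\sigma\Pi$. Since $UU^\top=\Pi\succeq U'U'^\top$,

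$$2\langle X,U-U'\rangle\ge\operatorname{tr}\big(G(U-U')(U-U')^\top\big)\ge\sigma\|U-U'\|_F^2 .$$

Also $\langle Y,U'-U\rangle\ge0$, because $\langle Y,U'\rangle=\|Y\|_*$. These give the first claim, and Cauchy–Schwarz gives the second. ∎

**Lemma A.3 (One-sided drift).** Let $S$ be diagonal with entries $\pm1$, let $0\le d<1$, and put $Z=\operatorname{msgn}(\Pi D(I+dS)S)-QS$. Then

$$\langle D,Z\rangle\ge\chi\|Z\|_F,\qquad\chi=1/(4\kappa^3).$$

*Proof.* Write $Z=(Q'-Q)S$ with $Q'=\operatorname{msgn}(\Pi D(I+dS))$. If $d=0$ or $S=\pm I$, then $Z=0$, so assume otherwise. Lemma A.2 with $X=\Pi D$, $Y=\Pi D(I+dS)$ and $\sigma=1/\kappa$ gives

$$d\,\langle D,Z\rangle\ge\|Z\|_F^2/(2\kappa).$$

It remains to show that $\|Z\|_F\ge d/(2\kappa^2)$.

Let $n$ be the unit vector along $D^{-1}\mathbf 1$. Then $Q^\top Q=I-nn^\top$, and every $n_i^2$ is at least $\kappa^{-3}$. The vector $z=(I-dS)n$ has $\|z\|\le2$ and $Q'z=0$. Put $m=\sum_{S_{ii}=-1}n_i^2$, which lies in $[\kappa^{-3},1-\kappa^{-3}]$. Then

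$$\|Z\|_F\ge\tfrac12\|Qz\|=\tfrac d2\sqrt{1-\langle n,Sn\rangle^2}=d\sqrt{m(1-m)}\ge d/(2\kappa^2).\qquad∎$$

**Lemma A.4.** We have $v/2\le\gamma\le1/M$.

*Proof.* By definition $\gamma=\|\Pi D\|_*-\operatorname{tr}(\Pi D\Pi)$. The first term is at most $1$ and the second equals $1-1/M$, which gives the upper bound.

Next, $\Pi D^2\Pi=(\Pi D\Pi)^2+uu^\top$, where $u=\Pi p/\sqrt M$ has $\|u\|^2=v$. Let $\sigma_k$ and $\sigma_k'$ be the ordered singular values of $\Pi D$ and $\Pi D\Pi$. Then $1\ge\sigma_k\ge\sigma_k'$ and $\sum_k(\sigma_k^2-\sigma_k'^2)=v$. Hence $\gamma=\sum_k(\sigma_k-\sigma_k')\ge v/2$. ∎

## Appendix B: Analysis of Muon

### B.1 Proof of Proposition 4.1

Both schedules have $\sum_t\eta_t\le3\Delta$. Each step moves a column of $N$ by at most $2\eta_t$, so $\|N_i\|\le6\Delta$ throughout. Put $\epsilon=12\Delta/C$ and $y_t=x_{i,t}-\Delta$. By (4), $y_t$ moves toward zero whenever $|y_t|>\epsilon$. Thus

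$$|y_{t+1}|\le\max(|y_t|-\eta_t,\ \epsilon+\eta_t).$$

For the constant schedule, induction gives $|y_t|\le\max(\Delta(1-t/T),\ \epsilon+3\Delta/T)$. For the geometric schedule, it gives $|y_t|\le\epsilon+2\bar\eta_t$.

Up to a shift, each final logit is within $|y_T|+6\Delta/C$ of its optimal value. The Hessian quadratic form of log-sum-exp is a variance, so the excess loss is at most half the square of this bound.

If all $p_i$ are equal, induction shows that all $x_i$ agree and $N=0$. The terms involving $C$ then vanish. ∎

### B.2 Proof of Proposition 6.1

Let $F=Q-\Pi$, so that $N_i=x_iF_i+V_i$ and $\|F_i\|\le2$. Let $s_{i,t}=\operatorname{sgn}(a_{i,t})$ and $S_t=\operatorname{diag}(s_{i,t})$. Then

$$V_{t+1}-V_t=\eta_t\big(\operatorname{msgn}(R_tD)-QS_t\big).$$

Define a path length and a scalar reference sequence by

$$\ell_t=\sum_{k<t}\|V_{k+1}-V_k\|_F,\qquad r_0=\Delta,\qquad r_{t+1}=|r_t-\eta_t| .$$

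Almost surely, $0<r_t\le3\Delta/2$ for all $t$.

**Step 1: the groups stay synchronized.** The map $x\mapsto\Theta_i(xF_i+V_i)$ is $1/2$-Lipschitz, so it has a unique fixed point $\vartheta_i(V_i)$. The fixed point is $4/C$-Lipschitz in $V_i$, and $|\vartheta_i(0)-\Delta|\le8\Delta/C$. Write $\vartheta_{i,t}$ for its value at time $t$. By (4),

$$s_{i,t}=\operatorname{sgn}(\vartheta_{i,t}-x_{i,t}).$$

Almost surely no sign is zero. Indeed, $s_{i,0}=1$. If $s_{i,t}\ne0$, then as $\eta_t$ varies, $x_{i,t+1}$ moves at unit speed and $\vartheta_{i,t+1}$ at speed at most $8/C<1$. They therefore coincide for at most one value of $\eta_t$.

It follows that $|x_{i,t+1}-\vartheta_{i,t}|=\big||x_{i,t}-\vartheta_{i,t}|-\eta_t\big|$. The map $r\mapsto|r-\eta_t|$ is $1$-Lipschitz, and $\vartheta_i$ has moved by at most $4\ell_t/C$ in total. Hence both $|\vartheta_{i,t}-\Delta|$ and $\big||x_{i,t}-\vartheta_{i,t}|-r_t\big|$ are at most $(8\Delta+4\ell_t)/C$. We conclude that

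$$|x_{i,t}-\Delta+s_{i,t}r_t|\le16(\Delta+\ell_t)/C,\qquad\|N_{i,t}\|\lesssim\Delta+\ell_t. \tag{6}$$

**Step 2: an ideal gradient.** Let $X_t=\Pi D\operatorname{diag}\big(-\alpha\rho\,\phi(-s_{i,t}r_t)\big)$. By (3), (5), (6) and $\sum_ip_i^2\le1$,

$$\|R_tD-X_t\|_F\lesssim(\Delta+\ell_t)/C .$$

Substituting the formula for $\phi$ gives $X_t=c_t\,\Pi D(I+d_tS_t)S_t$, where

$$c_t=\tfrac{\alpha\rho}2\big(\phi(r_t)-\phi(-r_t)\big)\gtrsim\min(r_t,1),\qquad d_t=(2\rho-1)\tanh(r_t/2).$$

Since $\alpha\le1/2$, we have $0\le d_t\le1-\alpha$. In particular, $X_tX_t^\top\succeq(c_t\alpha/\kappa)^2\Pi$.

Let $e_t=\eta_t\|\operatorname{msgn}(R_tD)-\operatorname{msgn}X_t\|_F$. Lemma A.2 and the trivial bound $e_t\le2\eta_t\sqrt M$ give, for a constant $A_1$,

$$e_t\le(\Delta+\ell_t)\,\omega_t,\qquad\omega_t=A_1\kappa\,\eta_t\min\Big(1,\frac1{C\min(r_t,1)}\Big).$$

**Step 3: summing the drift.** The increment $V_{t+1}-V_t$ is within $e_t$ of $\eta_t(\operatorname{msgn}X_t-QS_t)$. Lemma A.3 and $\|D\|_F\le1$ yield

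$$\langle D,V_{t+1}-V_t\rangle\ge\chi\|V_{t+1}-V_t\|_F-2e_t .$$

Put $\bar\omega=\sum_{t<T}\omega_t$. Since $\ell_t$ is nondecreasing, for every $t\le T$ we obtain

$$\langle D,V_t\rangle\ge\chi\ell_t-2\bar\omega(\Delta+\ell_t).$$

If $\bar\omega\le\gamma\chi/2$, the right side is at least $-\gamma\Delta/2$, whatever the value of $\ell_t$.

**Step 4: the probability bound.** Let $t\ge1$ and condition on $\xi_0,\dots,\xi_{t-2}$. Then $r_t$ has density at most $1/(\tau\bar\eta_{t-1})$. Regularity gives $\eta_t\le3\bar\eta_{t-1}\le3\Delta$. The conditional expectation of $\omega_t$ is therefore at most

$$3A_1\kappa\Big(\frac\Delta C+\frac1\tau\int_0^1\min\Big(1,\frac1{Cr}\Big)dr\Big)\lesssim\frac{\kappa\log K}{\tau C}.$$

The same bound holds for $\omega_0$, since $r_0\ge1$. By Markov's inequality and Lemma A.4,

$$\mathbb P(\bar\omega>\gamma\chi/2)\lesssim\frac{\kappa^4T\log K}{v\tau C}.\qquad∎$$

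### B.3 Proof of Theorem 5.1

Work on the event of Proposition 6.1 and fix $t\le T$. Since $\gamma=\sum_ip_iF_{ii}$,

$$\sum_ip_i\big(N_{ii}-(x_i-\Delta)F_{ii}\big)=\langle D,V\rangle+\gamma\Delta\ge\gamma\Delta/2 .$$

So some group $i$ has $|N_{ii}|+2|x_i-\Delta|\ge\gamma\Delta/2$. Let $\epsilon$ be the excess loss of a query in this group. We claim that $\sqrt\epsilon\gtrsim\gamma\Delta/K$.

If $\sqrt\epsilon>\alpha/(4M)$, the claim follows from $\gamma\le1/M$. Otherwise, divide the answers into $M+1$ cells: the correct answer, the rest of group $i$, and each other group. Every cell has target mass at least $\alpha/(2M)$. By Pinsker's inequality, its predicted mass is within $\sqrt\epsilon$ of the target.

Predictions and targets are constant on each cell, so all their log-ratios are $O(M\sqrt\epsilon)$. Taking differences gives

$$|x_i-\Delta|\lesssim M\sqrt\epsilon,\qquad|N_{ii}-N_{li}|/C\lesssim M\sqrt\epsilon\quad\text{for all }l .$$

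The column $N_i$ sums to zero, so $|N_{ii}|\lesssim K\sqrt\epsilon$. This proves the claim. Finally, $\mathcal E(W_t)\ge\epsilon/\kappa$ and $\gamma\ge v/2$. ∎

## Appendix C: Analysis of GD

Write $y_{i,t+1}=m_{i,t}y_{i,t}$, where $m_{i,t}=1-h_{i,t}\phi(y_{i,t})/y_{i,t}$ and $\phi(y)/y=1$ at zero. Given the past, $m_{i,t}=1-c(1+\tau\xi_t)$ for a fixed $c>0$. The event $|m_{i,t}|\le s\le1/2$ requires $c\ge1/3$. Hence, for $\tau>0$ and all $s>0$,

$$\mathbb P\big(|m_{i,t}|\le s\mid\xi_0,\dots,\xi_{t-1}\big)\le3s/\tau. \tag{7}$$

For a power-law spectrum, put $u_i=\beta\log i$. Then $h_{i,t}=h_{1,t}e^{-u_i}$ and $p_i\eqsim i^{-1}e^{-\zeta u_i}$.

### C.1 Proof of Theorem 5.3(a)

Let $L=\log(1/\varepsilon_T)$, with $A\ge\beta$ to be chosen. Set

$$s=\frac\tau{T^3},\qquad\delta=\frac s{3bT},\qquad k(h)=\min\Big(\log^+\frac1{|1-h|},\ \log\frac1s\Big).$$

**Step 1: contraction of one group.** Call group $i$ *lucky* if $|m_{i,t}|\le s$ for some $t<T$. By (7), this has probability at most $3/T^2$.

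Suppose group $i$ is not lucky, and consider a step with $|y_{i,t}|<\delta$. If $h_{i,t}>3$, then (5) gives $|m_{i,t}|\ge1$. If $h_{i,t}\le3$, it gives

$$|m_{i,t}-(1-h_{i,t})|\le s/T\le|m_{i,t}|/T.$$

In both cases $\log(1/|m_{i,t}|)\le k(h_{i,t})+1/T$.

Consider the last time $t\le T$ with $|y_{i,t}|\ge\delta$. If $t<T$, the next iterate has magnitude at least $s\delta$, and the estimate above applies to all later steps. In either case,

$$\log\frac1{|y_{i,T}|}\le\log\frac e{s\delta}+\sum_{t<T}k(h_{i,t}). \tag{8}$$

**Step 2: the contraction one step supplies.** Let $I=\{i\ge T:u_i\le L/\zeta\}$. The assumption on $M$ gives $I\subseteq\{1,\dots,M\}$. Give group $i$ the weight $w_i=u_{i+1}-u_i\le\beta/i$. The total weight of $I$ is $O(L)$.

The function $u\mapsto k(h_{1,t}e^{-u})$ is unimodal, with total variation $2\log(1/s)$. By (1), its integral is at most $\pi^2/4$. Since the mesh on $I$ is at most $\beta/T$,

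$$\sum_{i\in I}w_i\,k(h_{i,t})\le\frac{\pi^2}4+\frac{2\beta\log(1/s)}T. \tag{9}$$

**Step 3: the contraction required.** By Markov's inequality, the lucky groups in $I$ have total weight at most $1$, except with probability $O(L/T^2)=O(T^{-3/2})$. Work on this event, and suppose that $\mathcal E(W_T)<e^{-L}$.

A group $i\in I$ with $y_{i,T}^2>e^{\zeta u_i-L}$ contributes $\gtrsim w_ie^{-L}$ to the loss. Such groups therefore have total weight $O(1)$. So, outside a set of weight $O(1)$, inequality (8) holds with left side at least $(L-\zeta u_i)/2$. Moreover,

$$\sum_{i\in I}w_i\frac{L-\zeta u_i}2\ge\int_{\beta\log T}^{L/\zeta}\frac{L-\zeta u}2\,du\ge\frac{L^2}{4\zeta}-O(L\log T).$$

Removing the exceptional groups costs $O(L)$. Summing (8) with weights $w_i$ and applying (9) gives

$$L^2-\pi^2\zeta T\le A_2L\log(T/\tau),$$

where $A_2$ does not depend on $A$. But $L=\pi\sqrt{\zeta T}+A\log(T/\tau)$, so the left side is at least $AL\log(T/\tau)$. Choosing $A>A_2$ gives a contradiction. ∎

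### C.2 Proof of Theorem 5.3(b)

The next two lemmas concern a single group, whose index we omit. Let $\theta_*=1/(6b^2)$.

**Lemma C.1.**

(i) If $\bar h_{k+1}\ge(1-\theta_*)\bar h_k$ for all $k<t$, then

$$|y_t|\le\max\Big(1,\ 3b\bar h_t,\ \Delta-\frac1{2b}\sum_{k<t}\bar h_k\Big).$$

(ii) If $h_t\le1/b$, then $|y_{t+1}|\le|y_t|-(h_t/b)\min(|y_t|,1)$.

*Proof.* We have $|y_{t+1}|=\big||y_t|-h_t|\phi(y_t)|\big|$. By (5),

$$|y_{t+1}|\le\max\big(1,\ \tfrac32b\bar h_t,\ |y_t|-\bar h_t/(2b)\big).$$

Since $3b\bar h_t-\bar h_t/(2b)=3b(1-\theta_*)\bar h_t$, part (i) follows by induction. In (ii), the bound $|\phi(y)|\le b|y|$ prevents overshooting, and (5) gives the claim. ∎

**Lemma C.2 (Annealing).** For each $\epsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $\tau\le\delta$ and $0<\theta\le\delta$. Let $\bar h_0>\dots>\bar h_T$ satisfy $\bar h_0\ge2b\Delta$ and $\bar h_T\le\delta$. Suppose the decrements $\theta_t=\log(\bar h_t/\bar h_{t+1})$ are at most $\theta_*$, and are at most $\theta$ whenever $\bar h_t\le3$. Then

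$$|y_T|\le\exp\Big(-(1-\epsilon)\frac{\pi^2}{4\theta}\Big).$$

*Proof.* Let $k_\nu(h)=-\log(|1-h|+\nu h)$, which is continuous and nonnegative on $(0,2-2\nu]$. By (1) and monotone convergence, we can fix $\nu\in(0,1/10)$ with

$$\int_\nu^{2-4\nu}k_\nu(h)\frac{dh}h>\Big(1-\frac\epsilon2\Big)\frac{\pi^2}4 .$$

Take $\delta\le\nu/2$.

Once $\bar h_t\le2$, Lemma C.1(i) gives $|y_t|\le6b$. At least $\nu/(2\delta)-1$ nominal steps lie in $(2-3\nu,2-2\nu]$, and their true values lie in $[1,2-\nu]$. For small $\delta$, Lemma A.1 therefore gives $|y_t|\le\nu/(4b)$ at the first time when $\bar h_t\le2-3\nu$.

From then on, (5) and $\tau\le\nu/2$ give inductively

$$|y_{t+1}|\le(|1-\bar h_t|+\nu\bar h_t)|y_t|\le|y_t| .$$

Summing over these steps yields $\log(1/|y_T|)\ge\theta^{-1}\sum_t\theta_tk_\nu(\bar h_t)$. The sum is a Riemann sum in $\log h$ with mesh at most $\delta$. For small $\delta$, it covers $[\nu,2-4\nu]$ and is at least $(1-\epsilon)\pi^2/4$. ∎

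*Proof of Theorem 5.3(b).* Fix $\epsilon\in(0,1)$. Put

$$g=\pi/\sqrt\zeta,\qquad U=\log H_0=(1+o(1))g\sqrt T,\qquad z_i=U-u_i-\log3 .$$

The decrements satisfy $\theta_t\le g/(2\sqrt{t+t_0})=o(1)$.

Consider a group with $z_i\ge\epsilon U$. For large $T$ we have $\bar h_{i,0}\ge2b\Delta$, because $\log\Delta=o(\sqrt T)$. If $\bar h_{i,t}\le3$, then $g\sqrt{t+t_0}\ge z_i$, so $\theta_t\le g^2/(2z_i)$. Lemma C.2 with $\theta=g^2/(2z_i)$ gives

$$y_{i,T}^2\le e^{-(1-\epsilon)\zeta z_i}.$$

Since $p_i\lesssim i^{-1}e^{-\zeta u_i}$ and $u_i\le U$, these groups contribute $O(Ue^{-(1-\epsilon)\zeta U})$ to the loss.

The other groups have total mass $O(e^{-(1-\epsilon)\zeta U})$, and Lemma C.1(i) gives them $|y_{i,T}|\lesssim\Delta$. Thus

$$\mathcal E(W_T)\lesssim(U+\Delta)\,e^{-(1-\epsilon)\zeta U}.$$

Here $\zeta U=(\pi+o(1))\sqrt{\zeta T}$, and $\epsilon$ was arbitrary. ∎

### C.3 Proof of Theorem 5.4

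**(a)** Index time by the number $n=T-t$ of remaining steps. Let $n_0=\lceil\Delta\log^2T\rceil=T^{o(1)}$. Choose $\bar\eta$ so that $H_{T-n_0}=1/(2b)$. Group $i$ then has nominal steps $\bar h(n)\eqsim i^{-\beta}(n/n_0)^q$.

Let $n_i\ge n_0$ be the largest $n\le T/2$ with $\bar h(n)\le1/(2b)$. For $n\ge n_0$ and large $T$,

$$\bar h(n)/\bar h(n+1)\ge(n/(n+1))^q\ge1-\theta_* .$$

So Lemma C.1(i) applies until $n_i$ steps remain, and Lemma C.1(ii) applies afterwards. In particular, every group has $|y_{i,T}|\lesssim\Delta$.

Now suppose $i^\beta\le(T/n_0)^{q+1}$. The steps in the first half of training sum to $\gtrsim n_0\gg\Delta$. Hence $|y|\le3/2$ when $n_i$ steps remain. The remaining steps sum to $\gtrsim n_i\bar h(n_i)\gtrsim n_0$, because either $n_i=\lfloor T/2\rfloor$ or $\bar h(n_i)\gtrsim1$. Therefore $|y_{i,T}|\le e^{-\Omega(\log^2T)}$.

All other groups together have mass $O((n_0/T)^{(q+1)\zeta})$. This proves (a).

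**(b)** First suppose $H_{T-1}\le20$. Then $\sum_th_{i,t}\lesssim i^{-\beta}T^{q+1}$. Groups with $i^\beta\in[T^{q+1}/2,T^{q+1}]$ move by $O(1)$ from $-\Delta$. Since $\Delta\to\infty$, each has excess loss $\gtrsim1$. Their total mass is $\gtrsim T^{-(q+1)\zeta}$.

Otherwise, $h_{1,t}\ge10$ for all $t<T$. If $|y_{1,t}|\le1/(2b)$, then (5) gives $|m_{1,t}|\ge4$. In all cases, integrating (7) bounds the conditional expectation of $|m_{1,t}|^{-1/2}$ by $2\sqrt{3/\tau}$. Therefore

$$\mathbb E|y_{1,t+1}|^{-1/2}\le\tfrac12\,\mathbb E|y_{1,t}|^{-1/2}+O(\tau^{-1/2}).$$

It follows that $\mathbb E|y_{1,T}|^{-1/2}\lesssim\tau^{-1/2}$. By Markov's inequality, $|y_{1,T}|\ge\tau/\log T$ with probability $1-o(1)$. On this event the loss is at least $T^{-o(1)}$. ∎

### C.4 Proof of Corollary 5.2

For fixed $p$ and $\tau$, Theorem 5.1 gives a constant $c>0$ with the following property. With probability at least $0.99$, Muon's loss is $\gtrsim(\log K/K)^2$ throughout the first $cK/\log K$ steps. Taking $C$ to be a large multiple of $T\log T$ proves (a). The plateau exceeds $K^{-2}$ for large $K$, which proves the Muon claim in (b).

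For GD in (b), take $H_t=1/(2b)$. Every group then has $p_M/(4b)\le h_{i,t}\le1/b$. By Lemma C.1(ii), all $|y_i|$ fall below $1$ in $O(\Delta)$ steps and decrease geometrically afterwards.

In (c), we have $\kappa\eqsim T$ and $v\gtrsim1/M$. The failure probability in Theorem 5.1 is $O(M\log T/(\tau T))=o(1)$, and the loss bound is $\gtrsim M^{-4}T^{-13}\ge T^{-17}$. For GD, take $\delta$ from Lemma C.2 with $\epsilon=1/2$, and let $\tau\le\delta$. Decrease $H_t$ geometrically from $2b\Delta M^\beta$ to $\delta$. Lemma C.2 then applies to every group with $\theta=O(\log T/T)$. ∎
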